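# Discovering All Most Specific Sets with Õ(n^{2/3}) Expected Queries per Border Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data mining tasks ask for the most specific sentences that satisfy a monotone frequency criterion. We study how often the criterion must be evaluated when the sentences are subsets of $n$ attributes and all other computation is free. If the border of the theory has $m$ sets, then $m$ evaluations are necessary, and the method of greedy search and transversals needs $O(mn)$. We present a randomized algorithm that is always correct and makes $O(mn^{2/3}\log^5 n)$ evaluations in expectation on every theory. If the sizes of the border sets lie among $k$ consecutive values, it makes $O(m\sqrt{nk}\log^5 n)$. We also show that every always correct algorithm needs $\Omega(m\sqrt{n/\log n})$ expected evaluations on some theory with $k\le 4$. Thus the exponent $1/2$ is optimal for every constant $k\ge4$.

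## 1 Introduction

A recurring task in data mining is to describe all patterns that occur often enough in a database. When generalizations of frequent patterns are frequent, it suffices to list the most specific ones. Maximal frequent sets and minimal keys are the standard examples, and in both the patterns are subsets of $n$ attributes.

Gunopulos, Mannila and Saluja [6] gave a randomized algorithm, *All_MSS*, that alternates greedy searches with computations of minimal transversals. Their main theorem says that it finds all most specific sentences. They also point out that only the evaluations of the frequency criterion touch the data. We call these evaluations *queries*, and ask how many are needed.

The natural yardstick is the size $m$ of the *border* [13], which consists of the maximal sets that satisfy the criterion and the minimal sets that do not. Every border set has to be queried. A greedy search spends up to $n$ queries to reach one border set, and this leads to the $O(mn)$ bounds of Gainanov [4] and of the *Dualize and Advance* refinement of *All_MSS* [5]; see also [2]. Binary search does better when the sets sought are small [1]. Kurz [11] studied the best possible number of queries per border set, and placed it between $(1-o(1))\log_2 n$ and $n$ for deterministic algorithms. We know of no better general bounds in the published literature. The work on transversal computation [3, 10, 17] concerns the time spent between queries, and does not change their number.

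In this paper we give an always correct algorithm that makes $O(n^{2/3}\log^5 n)$ expected queries per border set, for every monotone criterion on subsets (Theorem 5). When the border lies within $k$ consecutive levels of the subset lattice, it makes $O(\sqrt{nk}\log^5 n)$. We complement this with a lower bound of $\Omega(\sqrt{n/\log n})$ for always correct randomized algorithms, which holds already for four levels (Theorem 11). These are bounds on queries only. The computation between queries is not efficient.

In outline, the algorithm keeps a majority prediction of the theory and selects an extremal part of the predicted border. If this part has the shape of two adjacent levels of a lattice, we scan it in a random lexicographic order, and earlier answers make most queries unnecessary. Otherwise we sample a border set by greedy search, and we show that this is seldom needed.

Several ingredients are borrowed. Prediction by majority is the halving method [12], the sampling arguments follow those for $\varepsilon$-nets [7], and the passage to the worst case is Yao's principle [16]. Lemma 2 uses the observation of Fredman and Khachiyan [3] that a dual pair contains a short term. Paying for correlations by a decrease of entropy is an idea from [14, 15]. The lower bound counts sparse answer strings, as in [8, 9].

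Section 2 describes the model, and Section 3 gives the algorithm and the main theorem. Its two subroutines are analyzed in Sections 4 and 5. Section 6 treats frequent sets and keys and proves the lower bound. Section 7 discusses what remains open.

## 2 Theory extraction by queries

The language consists of the subsets of $[n]=\{1,\dots,n\}$. A set is *true* if it satisfies the frequency criterion, and *false* otherwise. Subsets of true sets are true. The *theory* $Th$ is the family of true sets.

Let $Bd^+=MTh$ be the family of maximal true sets, $Bd^-$ the family of minimal false sets, and $Bd=Bd^+\cup Bd^-$. The *span* of the theory is $1+\max_{z\in Bd}|z|-\min_{z\in Bd}|z|$. A member of $Bd^+$ *covers* its subsets, and a member of $Bd^-$ covers its supersets. Every set is covered by some border set, and a border set is covered only by itself.

**Problem 1** *Given $n$ and an oracle that tells whether a set is true, find $MTh$ with as few queries as possible.*

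A set is *known true* if it is contained in a set answered true, and *known false* if it contains a set answered false. Otherwise it is *undetermined*. We write $x+i$ and $x-i$ for adding and removing an attribute, and $[a,b]=\{v: a\subseteq v\subseteq b\}$. Distances are Hamming distances. We assume throughout that $n$ exceeds a suitable constant, since otherwise we can query every set.

Complementing all sets and exchanging true with false maps theories to theories, and preserves border size and span. We call this *duality*, and usually describe only one of two dual cases.

We need an auxiliary bound on the information in a theory.

**Lemma 2** *There are $2^{O(m\log^2 n)}$ theories with at most $m$ border sets.*

**Proof:** We encode the border. Choose each border set independently with probability $1/n$. With probability more than $1/2$, at most $2m/n$ sets are chosen. With probability at least $1-2^ne^{-2n}>1/2$, every set covered by at least $2n^2$ border sets is covered by a chosen one. Fix a choice with both properties and write it down, using $O(m)$ bits.

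While some set is not covered by the written sets, take the first pair $a\subseteq b$ of uncovered sets that maximizes $|b|-|a|$. The decoder can compute this pair. A border set that covers a member of $[a,b]$ covers $a$ or $b$, so there are fewer than $4n^2$ such border sets. One of them, $z$, covers at least a fraction $1/(4n^2)$ of the interval.

By duality assume $z\in Bd^-$. Then $z\subseteq b$ and $|z\setminus a|\le\log_2(4n^2)$. As $b$ is uncovered, $z$ has not been written, so $z$ is uncovered too. The choice of the pair gives $|z|\ge|a|$. Hence $z$ is within distance $2\log_2(4n^2)$ of $a$, and we write it with $O(\log^2 n)$ bits. After at most $m$ steps the whole border has been written. □

Entropy, mutual information and the relative entropy $\mathrm{KL}$ are measured with natural logarithms. We use the standard inequality $\|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}(P\|Q)$. By the triangle inequality it gives $(\sqrt{E_P\varphi}-\sqrt{E_Q\varphi})^2\le\mathrm{KL}(P\|Q)$ whenever $0\le\varphi\le1$. So for $0<\gamma\le1$,

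$$E_P\varphi\le(1+\gamma)E_Q\varphi+\tfrac2\gamma\mathrm{KL}(P\|Q),\qquad E_Q\varphi\le2E_P\varphi+2\,\mathrm{KL}(P\|Q).\tag{1}$$

## 3 A randomized algorithm for computing $MTh$

Let $r<2n^{1/3}$ be a power of two. If $r<n^{1/3}$, let $\mathcal T(m,r)$ be the class of theories with at most $m$ border sets and span at most $r$. If $r\ge n^{1/3}$, we drop the condition on the span. For now, suppose that $Th$ is drawn from a known distribution $\mu$ on $\mathcal T(m,r)$. The proof of Theorem 5 removes this assumption.

For a large absolute constant $C_0$, put

$$R=C_0\sqrt{nr}\,\ln n,\quad \varepsilon=\frac1R,\quad d=\Big\lfloor\frac R{100}\Big\rfloor,\quad d'=\Big\lfloor\frac d{8\ln n}\Big\rfloor,\quad \delta=\frac d{4n},\quad L=(r+5)\ln(n+1).$$

For large $C_0$, and then large $n$, we have

$$\sqrt n\le R\le n,\qquad 20\varepsilon n\le d',\qquad \delta d'\ge4L,\qquad nL/d=O(R).\tag{2}$$

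If $r\ge n^{1/3}$, we also have $20\varepsilon n\le r$.

The *history* consists of the answers and random choices so far. Given the history, the algorithm can compute the probability that any set is true.

**Algorithm Stabilize** While some set is true with probability strictly between $\varepsilon$ and $1-\varepsilon$, query such a set.

When *Stabilize* stops, the sets that are true with probability at least $1-\varepsilon$ form a theory $h$, the *prediction*. We speak of $h$-true and $h$-false sets and of the border $Bd(h)$. Given the history, the prediction errs on any one set with probability at most $\varepsilon$. It agrees with all known values.

**Lemma 3** *(a) All calls of Stabilize together make $O(Rm\log^2n)$ expected queries.*

*(b) After a call, each member of $Bd(h)$ is within distance $r$ of $Bd$ with probability at least $9/10$, given the history.*

**Proof:** (a) Each answer has entropy at least $\varepsilon$ given the history before it. By the chain rule, the expected sum of these entropies is at most the entropy of $Th$. Now apply Lemma 2.

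(b) Let $x\in Bd^+(h)$. It is true with probability at least $1-\varepsilon$, which settles the case $x=[n]$.

If $r\ge n^{1/3}$, the expected number of $j\notin x$ with $x+j$ true is at most $\varepsilon n\le r/20$. So with probability at least $19/20-\varepsilon$, the set $x$ is true and there are at most $r$ such $j$. A maximal true superset of $x$ is then within distance $r$.

Otherwise the span is at most $r$. Fix $j\notin x$. With probability at least $1-2\varepsilon$, the set $x$ is true and $x+j$ is false. Then some border set has size at most $|x|+1$, so a maximal true superset of $x$ has size at most $|x|+r$. □

We use greedy search in the following form, and also in the dual form.

**Algorithm Descend$(v,S)$** Given a false set $v$, go through the attributes $i\in v\cap S$ in increasing order, and replace $v$ by $v-i$ whenever $v-i$ is false. Return $v$.

At the start, each attribute is independently put into a set $A$ with probability $\delta$, into a set $B$ with probability $\delta$, and otherwise into a set $K$. Let $J=A\cup B$. We repeat the draw until $|J|\le d$. By Markov's inequality one draw succeeds with probability at least $1/2$, so this conditioning at most doubles any probability.

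A *fiber* is the family of all sets that have a given intersection with $J$. To compare two fibers, look at the smallest attribute on which they differ. The *earlier* fiber is the one that contains this attribute if it is in $A$, and the one that omits it if it is in $B$. Duality exchanges $A$ and $B$.

We now select the extremal part of the predicted border. A set is *anchored* if it is undetermined and within distance 2 of $Bd(h)$.

- A *negative pair* is a pair $w\subseteq u$ with $w\in Bd^-(h)$ and $u$ anchored.
- A *positive pair* is a pair $a\subseteq x$ with $x\in Bd^+(h)$ and $a$ anchored.

All sets in the interval of a pair are undetermined. Pairs exist as long as some set $v$ is undetermined. For instance, if $v$ is $h$-false, any $w\in Bd^-(h)$ below $v$ is undetermined, and $(w,w)$ is a pair.

The *free set* of a pair $(a,b)$ is $(b\setminus a)\cap K$. Let $F$ be the earliest fiber that meets the interval of some pair. Among the pairs whose intervals meet $F$, those with a free set of largest size are *leading*.

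For a leading negative pair $(w,u)$, let $\hat u$ be the largest set in $F\cap[w,u]$. An attribute $i\in w\cap K$ is *blocked* if $\hat u-i$ is $h$-false. The pair is *wide* if it has at least $d$ blocked attributes. The definitions for positive pairs are dual.

**Lemma 4** *Let $(w,u)$ be a leading negative pair with free set $D$.*

*(a) If Descend$(u,B)$ is run with the answers of $h$, it returns $\hat u$.*

*(b) Every $z\in Bd^-(h)$ with $z\subseteq\hat u$ has $|z\cap K|\ge|w\cap K|$.*

*(c) Let $i\in w\cap K$ be not blocked. Then either $w-i$ is known true, or there is a leading positive pair $(w-i,x)$ with free set $D$. In both cases $w-i-i'$ is known true for every $i'\in(w-i)\cap K$.*

**Proof:** (a) The returned set $v$ keeps all attributes of $u$ outside $B$, and omits each attribute of $B$ whenever the earlier choices allow it. Hence $v$ lies in the earliest fiber that contains an $h$-false subset of $u$. This fiber is not later than $F$, since $\hat u$ is such a subset. It is not earlier either, since any $z\in Bd^-(h)$ below $v$ gives a pair $(z,u)$ whose interval contains $v$. So $v\in F$, and $v\cap K=u\cap K$ gives $v=\hat u$.

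(b) The interval of the pair $(z,u)$ contains $\hat u$, so its free set is no larger than $D$.

(c) Take $x\in Bd^+(h)$ above $\hat u-i$. Subsets of $x$ are not known false. If $w-i$ is undetermined, it is anchored, and $(w-i,x)$ is a pair. Its interval contains $\hat u-i\in F$ and its free set contains $D$. So it is leading and has free set $D$. If $w-i-i'$ were undetermined, then $(w-i-i',x)$ would be a pair that meets $F$ and has a larger free set. □

We can now state the algorithm. The subroutines *Sample* and *Sweep* are given in the next two sections. Each of them determines at least one new set.

**Algorithm All_Border** Find the border of a theory drawn from $\mu$.

1. Draw $A$ and $B$, and run *Stabilize*.
2. While some set is undetermined:
   - (a) If some leading pair is wide, run *Sample* on it. Otherwise run *Sweep*.
   - (b) Run *Stabilize*.
3. Output the maximal true sets and the minimal false sets.

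**Theorem 5** *There is a randomized algorithm that, given only $n$ and the oracle of a monotone criterion on the subsets of $[n]$, always outputs $MTh$ and $Bd^-$. On every theory with $m$ border sets and span $k$, its expected number of queries is*

$$O\big(m\cdot\min\{n^{2/3},\sqrt{nk}\}\cdot\log^5n\big).$$

*The computation between queries is unrestricted.*

**Proof:** First consider *All_Border*. By Lemma 3, *Stabilize* costs $O(Rm\log^2n)$ expected queries. By Lemma 7 below, *Sample* costs $O(Rm)$. By Lemma 9, the other queries of the sweeps cost $O(R\log^3n)$ for each border set that they query for the first time. The expected total is therefore at most $T(m,r)=C_1m\sqrt{nr}\ln^4n$, for an absolute constant $C_1$.

Consider decision trees that never repeat a query and stop when all sets are determined. There are finitely many. For each $\mu$, fixing the random choices of *All_Border* gives such a tree with average cost at most $T(m,r)$. On answers that are impossible under $\mu$, we let the tree continue arbitrarily. By the minimax theorem, there is a distribution on trees whose expected cost is at most $T(m,r)$ on *every* theory in $\mathcal T(m,r)$.

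The final algorithm works in rounds $j=1,2,\dots$. In round $j$, for each of the $O(\log n)$ values of $r$, it takes the largest $m'$ with $T(m',r)\le2^j$, if there is one. It draws a tree for $\mathcal T(m',r)$ and follows it for at most $2^{j+2}$ queries. It stops as soon as all sets are determined, so its output is correct.

The given theory lies in $\mathcal T(m,r)$ for some $r\le2\min\{k,n^{1/3}\}$. Once $2^j\ge T(m,r)$, each round succeeds with probability at least $3/4$, while the cost of a round only doubles. The expected total is $O(T(m,r)\log n)$. □

## 4 Removing wide pairs by sampling

A wide pair is handled by a full greedy search. The search is arranged so that no border set is a likely result, and this limits the number of searches.

**Algorithm Sample$(w,u)$** Given a wide leading negative pair, let $\mathcal Z$ be the family of members of $Bd^-(h)$ below $\hat u$.

1. Query $u$. If it is true, stop.
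2. If $|\mathcal Z|\ge d$, choose $z$ uniformly among the first $d$ members of $\mathcal Z$ and query it. If it is false, return *Descend*$(z,[n])$.
3. If $|\mathcal Z|<d$, draw a new set $B'$ that contains each attribute independently with probability $\delta$. Let $v=$ *Descend*$(u,B')$, and return *Descend*$(v,[n])$.

A call makes $O(n)$ queries. A returned set is a border set that covers $u$ and has been queried.

For a fixed theory, let $\mathcal U$ be the family of sets within distance $r+2$ of its border. Then $|\mathcal U|e^{-L}\le m/n^3$. Call a run of *Sample* *$(p,\eta)$-spread* if $u\in\mathcal U$ and the following holds, given the theory and the history before the run. There are weights $0\le\pi(z)\le\eta$ on the border sets that cover $u$, with sum at least $p$, such that each $z$ is returned with probability at least $\pi(z)$.

**Lemma 6** *For a fixed theory and $0<p\le1$, the expected number of $(p,\eta)$-spread runs is at most $6mL\eta/p^2+m/n^3$.*

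**Proof:** Let $e(z)$ be the total weight of $z$ in the spread runs so far. Put $\theta=2L\eta/p$, and call $z$ *saturated* if $e(z)\ge\theta$.

A border set receives total weight at most $\theta+\eta$ in runs that start while it is unsaturated. So at most $2m(\theta+\eta)/p\le6mL\eta/p^2$ spread runs put weight $p/2$ or more on unsaturated sets.

In any other spread run, at least $p/(2\eta)$ saturated sets cover $u$. Hence $e^*(u)=\sum_{z\text{ covers }u}e(z)$ is at least $L$ while $u$ is undetermined.

Now fix $v\in\mathcal U$. A run that increases $e^*(v)$ by $\Delta$ returns a set covering $v$ with probability at least $\Delta$. Since $(1-\Delta)e^\Delta\le1$, the quantity $\mathbf 1[v\text{ undetermined}]\exp(e^*(v))$ is a supermartingale. So $v$ is ever undetermined with $e^*(v)\ge L$ with probability at most $e^{-L}$. Each set serves as $u$ at most once, and summing over $\mathcal U$ completes the proof. □

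**Lemma 7** *All calls of Sample together make $O(Rm)$ expected queries.*

**Proof:** We define when a run is *good*, as a property of the theory and of the history before the run. We show that each run is good with probability at least $1/2$ given that history, and that the expected number of good runs is $O(mL/d)$. Then all runs together cost $O(nmL/d)=O(Rm)$, by (2).

In both cases below a good run must have $u\in\mathcal U$. By Lemma 3(b), this fails with probability at most $1/10$.

*Case $|\mathcal Z|\ge d$.* Call one of the $d$ candidates $z$ *separated* if $z$ is false and $z\cap z'$ is true for every other candidate $z'$. All these values are as predicted by $h$, so $z$ fails to be separated with probability at most $d\varepsilon\le1/100$.

The run is good if $u\in\mathcal U$ and at least half of the candidates are separated. By Markov's inequality this has probability at least $1/2$. Different separated candidates have no common false subset, so they lead to different results. A good run is therefore $(1/2,1/d)$-spread, and Lemma 6 gives the bound.

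*Case $|\mathcal Z|<d$.* For a set $S$ of attributes, let $\mathcal E(u,S)$ be the following statement: $u$ is false and, for $v=$ *Descend*$(u,S)$, every minimal false set $z\subseteq v$ has at least $d'$ attributes $i$ with $v-i$ false. The run is good if $u\in\mathcal U$ and $\mathcal E(u,B)$ holds.

We first bound the probability that the run is not good. By Lemma 4(a), with probability at least $1-(d+1)\varepsilon$, the set $u$ is false and *Descend*$(u,B)=\hat u$ in the actual theory.

Let $Z$ be the intersection of the members of $\mathcal Z$. The blocked attributes are those of $(w\setminus Z)\cap K$. By Lemma 4(b), every $z\in\mathcal Z$ therefore has $|z\setminus Z|\ge d$. For $i\in\hat u\setminus Z$ the set $\hat u-i$ is $h$-false. By (2) and Markov's inequality, with probability at least $19/20$ at most $d'$ of these sets are true.

Let $\beta$ be the probability that some false set $z\subseteq\hat u$ has $|z\setminus Z|\le2d'$. Form a set $Y$ by taking each attribute of $\hat u\setminus Z$ independently with probability $1/(4d')$. It misses any one such $z$ with probability at least $1/2$, so $\hat u\setminus Y$ is false with probability at least $\beta/2$. On the other hand, $Y$ meets every member of $\mathcal Z$ except with probability $de^{-d/(4d')}\le d/n^2\le\varepsilon$, and then $\hat u\setminus Y$ is $h$-true. Hence $\beta\le4\varepsilon$.

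Outside these exceptional events, every false $z\subseteq\hat u$ has more than $2d'$ attributes outside $Z$, and $\hat u-i$ is false for more than $d'$ of them. So the run is good with probability at least $1-\frac1{10}-(d+1)\varepsilon-\frac1{20}-4\varepsilon\ge\frac12$.

To count the good runs, fix the theory and let $p(u)=\Pr_{B'}[\mathcal E(u,B')]$. Each $u$ is used at most once. So the expected number of good runs with $p(u)<e^{-L}$ is at most $2|\mathcal U|e^{-L}\le2m/n^3$, where the expectation includes the choice of $A$ and $B$.

Suppose $p(u)\ge e^{-L}$. Let $\pi(z)$ be the probability that $\mathcal E(u,B')$ holds and $z$ is returned. These weights sum to $p(u)$. If $z$ is returned, then $z\subseteq v$, so every attribute of $B'$ outside $z$ was removed, and $v=u\setminus(B'\setminus z)$. Consider

$$X=\{i\in z:\ (u\setminus(B'\setminus z))-i\text{ is false}\}.$$

This set depends only on $B'\setminus z$. In the event that defines $\pi(z)$ we have $|X|\ge d'$. We also have $X\cap B'=\emptyset$, since an attribute of $X\cap B'$ would have been removed at its turn. As $B'\cap z$ is independent of $B'\setminus z$, we get $\pi(z)\le(1-\delta)^{d'}\le e^{-4L}$.

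The run is thus $(e^{-L},e^{-4L})$-spread. By Lemma 6 the expected number of such runs is $O(m/n^3)$. □

## 5 Sweeping the leading pairs

Suppose that no leading pair is wide. Fix the free set $D$ of one leading pair. The *cell* of a leading pair with free set $D$ is the intersection of its interval with $F$. Let $V$ be the family of these cells, and fix one pair for each cell. A cell is specified by its *position*, the common intersection of its sets with $K\setminus D$.

A cell is *negative* or *positive* as its pair is. This is unambiguous, since its sets are all $h$-false or all $h$-true. The *test set* of a negative cell is its largest set, and that of a positive cell is its smallest set. A cell is *surprising* if the prediction errs on its test set. These notions, and those of the next paragraph, refer to the state at the start of the sweep.

Let $c$ be a negative cell with pair $(w,u)$, so that its test set is $\hat u$. An attribute $i\in w$ is *special* if it is blocked or belongs to $J$. There are at most $2d$ special attributes. An attribute $i\in w$ is *open* if it is not special and $w-i$ is undetermined. Lemma 4(c) gives three facts.

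- **(F1)** If $i\in w$ is neither special nor open, then $w-i$ is known true.
- **(F2)** If $i\in w$ is not special and $i'\in(w-i)\cap K$, then $w-i-i'$ is known true.
- **(F3)** For each open $i$ there is a positive cell $c_i\in V$ whose position is that of $c$ with $i$ removed. Its test set lies in $[w-i,\hat u]$.

We call the cells $c_i$ the *neighbors* of $c$, and write $\tau(c)$ for the number of surprising neighbors. By (F3), if the test set of $c_i$ is true then $w-i$ is true, and if it is false then $\hat u$ is false.

The algorithm treats positive cells dually. It keeps a list of *recorded* border sets, which is empty at the start.

**Algorithm Sweep**

1. For each attribute of $K\setminus D$, toss a fair coin to decide whether its presence or its absence comes first. Order $V$ lexicographically by position, with smaller attributes more significant.
2. Process the cells in this order. For a negative cell $c$ with pair $(w,u)$:
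   - (a) Run *Stabilize*, and let $h$ be the new prediction.
   - (b) If the test set of $c$ is undetermined, call $c$ *active* and do the following. If $w$ is $h$-false, choose $w'\in Bd^-(h)$ with $w'\subseteq w$ and open a *watch* on $w'$. In either case query the test set.
   - (c) Carry out all steps of open watches that have become possible.
3. Go through the cells with $\tau(c)\le d$. If $w$ contains no recorded member of $Bd^-$, query $w$. If it is false, record *Descend*$(w,S)$, where $S$ consists of the special attributes and the open attributes with a surprising neighbor.

After Step 2 all test sets are determined, so the numbers $\tau(c)$ are known. By (F1) and (F3), Step 3 records minimal false sets, at a cost of $O(d)$ queries each.

A watch follows the sets just below $w'$ as the sweep goes on.

**Algorithm Watch$(c,w')$**

1. Let $i_1>\dots>i_\ell$ be the open attributes $i\in w'$ for which $w'-i$ is now undetermined. We say that the watch *lists* the sets $z_j=w'-i_j$. Let $s_j$ be the indicator of $z_j\in Bd^-$, and $p_j$ its present probability. Put $\Lambda_j=p_1+\dots+p_{j-1}$, $\Lambda=\Lambda_{\ell+1}$ and $\theta_j=e^{\Lambda_j}/R$.
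2. Draw $\xi$ uniformly from $[0,1]$, and query $w'$.
3. For $j=1,\dots,\ell$:
   - (a) If $\Lambda\le\ln R$, $s_1=\dots=s_{j-1}=0$ and $\xi\le\theta_j$, then *probe*, unless this watch has done so already: query $w'-i$ for all special $i\in w'$.
   - (b) Wait until $c_{i_j}$ is processed. If it is surprising and $z_j$ contains no recorded member of $Bd^-$, query $z_j$, and if it is false, record *Descend*$(z_j,J)$.

The neighbors $c_{i_j}$ come after $c$. Indeed, an earlier one would have determined $z_j$ or the test set of $c$, by (F3). They are processed in the order of $j$. By (F2), Step 3(b) records minimal false sets, at a cost of $O(d)$ each. After this step $s_j$ is known, because $s_j=1$ exactly when $z_j$ is recorded. Each $z_j$ is $h$-true when listed, so $p_j\le\varepsilon$.

The cells whose positions agree with that of $c$ on all attributes up to $i_j$ form a consecutive block of the order. This block contains $c,c_{i_1},\dots,c_{i_{j-1}}$. Let $I_j$ be the mutual information between $s_j$ and the history at the end of this block, conditional on the actual history at the opening of the watch. Put $g=\sum_jI_j$.

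The next lemma says that every watch can be paid for in one of three ways: $w'$ may be a border set, the bits $s_j$ may become more predictable, or $c$ may have many surprising neighbors.

**Lemma 8** *Given the history at the opening of a watch,*

$$1=O\Big(R\Pr[w'\in Bd^-]+Rg\ln n+\frac{E\,2^{\tau(c)}}R\Big),\tag{3}$$

*and the expected cost of its probe is $O(\ln n+Rg)$.*

**Proof:** Let $P$ be the law of $(s_1,\dots,s_\ell)$, and $Q$ the product of its marginals. The bits before $s_j$ are known at the end of block $j$. Hence $\mathrm{KL}(P\|Q)=\sum_jI(s_j;s_1,\dots,s_{j-1})\le g$.

*Case $\Lambda>\ln R$.* There is no probe. Take the shortest initial segment of the bits whose probabilities sum to more than $\ln R$, and let $t$ be the sum of these bits. By (F3), $t\le\tau(c)$.

With the product taken over this segment, $E_Q2^t=\prod(1+p_j)\ge R^{1-\varepsilon}\ge R/2$. If $Q$ is reweighted in proportion to $2^t$, the bits of the segment have means at most $2p_j$, so $t$ has mean at most $2(\ln R+\varepsilon)$. By Markov's inequality, $t\le2\log_2R$ has reweighted probability at least $1/4$. Thus $\varphi=\min\{2^t/R^2,1\}$ has $E_Q\varphi\ge1/(8R)$. By (1),

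$$\frac1{8R}\le\frac{2E\,2^{\tau(c)}}{R^2}+2g,$$

which gives (3).

*Case $\Lambda\le\ln R$.* Let $G$ be the event that $w'$ is false and $w'-i$ is true for all special $i\in w'$. Then $\Pr[G]\ge1-(2d+1)\varepsilon\ge1/2$. Let $G_j$ be the event that $G$ holds and $s_1=\dots=s_{j-1}=0$, and put $y_j=\Pr[G_j]$.

Under $G$, a false $z_j$ is minimal false. Indeed, removing an attribute of $K$ gives a true set by (F2), and removing one of $J$ gives a true set by $G$. The sets $w'-i$ with $i$ not special that are not listed are known true. So $G_{\ell+1}$ implies $w'\in Bd^-$.

Let $\psi$ be the indicator that $G_j$ holds and $\xi\le\theta_j$. Its value is known at the end of block $j$, because the probe has been made whenever it is needed to decide $\psi$. Apply (1) to the function $\psi s_j$, comparing the joint law of $s_j$ and the history with the product of their laws. Take $\gamma=1/\ln n$. Since $\xi$ is independent of the theory and $\theta_j\le 1$,

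$$\theta_j(y_j-y_{j+1})\le(1+\gamma)p_j\theta_jy_j+2I_j/\gamma.$$

As $p_j\le\varepsilon\le\gamma/4$, we have $1-(1+\gamma)p_j\ge e^{-(1+2\gamma)p_j}$. Therefore

$$y_{j+1}\ge e^{-(1+2\gamma)p_j}y_j-2Re^{-\Lambda_j}I_j\ln n.$$

Multiply by $e^{(1+2\gamma)\Lambda_{j+1}}$ and sum over $j$. Since $\gamma\Lambda\le1$ and $e^\Lambda\le R$, this gives

$$e^2R\,y_{\ell+1}\ge\tfrac12-2e^3Rg\ln n,$$

and (3) follows.

Finally, (1) gives $\Pr[s_1=\dots=s_{j-1}=0]\le2e^{-\Lambda_j}+2g$. With $\theta_0=0$, the probability of a probe is at most

$$\sum_{j=1}^{\ell}(2e^{-\Lambda_j}+2g)(\theta_j-\theta_{j-1})\le\frac{2(1+\Lambda)}R+2g.$$

A probe costs at most $2d\le R$ queries. □

**Lemma 9** *Let $\Pi$ be the number of border sets that are queried for the first time during a sweep. Given the history at its start, the sweep makes $O(R\log^3n)\cdot E\Pi$ expected queries outside Stabilize.*

**Proof:** Let $N$ be the number of active cells. A recorded set covers a set that was undetermined at the start of the sweep, so at most $\Pi$ sets are recorded. We establish three estimates.

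First,

$$|V|\le2(n+1)E\Pi.\tag{4}$$

Call a negative cell *ordinary* if $w$ is false, $w-i$ is true for all special $i$, and $\tau(c)\le d$. Since $E\tau(c)\le\varepsilon n$, a cell is ordinary with probability at least $1-(2d+1)\varepsilon-\varepsilon n/d\ge1/2$. After Step 3, the set $w$ of an ordinary cell is covered by a recorded set. This set omits no special attribute of $w$, and so by (F2) it omits at most one attribute. Different negative cells have different sets $w$. Thus a recorded set serves at most $n+1$ ordinary cells, and (4) follows.

Second,

$$E\sum_{c\text{ active}}2^{\tau(c)}\le|V|.\tag{5}$$

Fix the theory. By (F3), a cell can be active only if all its surprising neighbors come after it. They differ from it in distinct attributes, so this has probability $2^{-\tau(c)}$ over the coins of Step 1.

Third,

$$E\sum_{\text{watches}}g\le3\ln n\cdot E\Pi+EN/n^2.\tag{6}$$

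Fix a set $z$, and consider the watches of negative cells that list it. By (F2), the neighbor that belongs to $z$ has position $z\cap K$, so it is the same cell $c^*$ for all these watches. Each of them has its own attribute $i$. Its block consists of the cells whose positions first differ from that of $c^*$ at $i$. These blocks are disjoint, and so are the periods from the opening of a watch to the end of its block.

The entropy of the bit $\mathbf 1[z\in Bd^-]$ given the history is a nonnegative supermartingale, and each corresponding $I_j$ is its expected decrease over one such period. So the expected sum of these $I_j$ is at most the expected entropy at the first listing of $z$, taken as zero if $z$ is never listed.

A bit of mean $p$ has entropy at most $p\ln(e/p)\le3p\ln n+n^{-3}$. A listed set that belongs to $Bd^-$ gets recorded, and at most $nN$ sets are listed. Summing over $z$, and over the dual case, proves (6).

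We now bound $N$. If an active cell opens no watch, its set $w$ is true with probability at least $1/2$ at that time. At the start of the sweep this probability was at most $\varepsilon$. So the expected number of such cells is at most $2\varepsilon|V|$.

For the other active cells, sum (3) over the watches. Each $w'$ is undetermined when its watch opens, so at most $\Pi$ of these sets are in the border. By (5) and (6),

$$EN=O\Big(R\ln^2n\cdot E\Pi+\frac{|V|}R+\frac{R\ln n}{n^2}EN\Big).$$

The last term can be moved to the left, since $R\le n$. With (4) and $R^2\ge n$, we get $EN=O(R\ln^2n)E\Pi$.

It remains to add up the queries.

- The test sets and the sets $w'$ take at most $2N$.
- The probes take $O(\ln n\cdot EN+R\,E\sum g)$ in expectation, by Lemma 8.
- The sets $z_j$ take at most $\sum_{c\text{ active}}\tau(c)\le N\log_2n+\frac1n\sum_{c\text{ active}}2^{\tau(c)}$.
- The searches, including the queries of Step 3 that start them, take $O(d)\Pi$.
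- The other queries of Step 3 contradict the initial prediction, and take at most $\varepsilon|V|$ in expectation.

By (4), (5) and (6), each of these has expectation $O(R\ln^3n)E\Pi$. □

## 6 Finding frequent sets and minimal keys

In a 0/1 relation, the attribute sets with support at least $\sigma$ form a theory, and $MTh$ is the family of maximal $\sigma$-frequent sets. In an arbitrary relation, the sets that are not keys form a theory, and $Bd^-$ is the family of minimal keys. Theorem 5 therefore gives the following.

**Corollary 10** *For a relation with $n$ attributes, all maximal $\sigma$-frequent sets can be found with $O(mn^{2/3}\log^5n)$ expected frequency tests, where $m$ counts the maximal frequent and the minimal infrequent sets. All minimal keys can be found with the same number of key tests, where $m$ counts the minimal keys and the maximal non-keys. Other computation is not counted.*

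We next show that a polynomial factor cannot be avoided. Every nonempty theory is the family of frequent sets of some relation: take its maximal sets as the rows, and require the support of one row. So the bound applies to any method for frequent sets that sees the data only through yes/no frequency tests.

**Theorem 11** *Consider a randomized algorithm for Problem 1 that is always correct. For all large $n$, there is a theory of span at most 4 on which it makes $\Omega(m\sqrt{n/\log n})$ expected queries, where $m$ is the size of the border of that theory.*

**Proof:** Let $n=2b-1$ and $M=\binom nb=\binom n{b-1}$. Let $\rho\in(0,1)$ solve $\rho=(1-\rho)^b$. From $\rho\le e^{-\rho b}$ we get $\rho\le(\ln b)/b$.

Form a family $\mathcal P$ by taking each set of size $b$ independently with probability $\rho$. The true sets are the subsets of members of $\mathcal P$, together with all sets of size at most $b-2$. Border sets then have sizes between $b-2$ and $b+1$.

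We bound the expected size of the border.

- A set of size $b$ is true with probability $\rho$.
- A set of size $b-1$ is false with probability $(1-\rho)^b=\rho$, and is never maximal true.
- A set of size $b$ is minimal false only if each of its $b$ subsets of size $b-1$ has another superset in $\mathcal P$. These events concern disjoint families of sets, so the probability is at most $(1-(1-\rho)^{b-1})^b\le(1-\rho)^b=\rho$.
- A set of size $b-2$ is in the border only if a fixed superset of size $b-1$ is false. A set of size $b+1$ is in the border only if a fixed subset of size $b$ is true. Each of these events has probability $\rho$.

Hence $Em\le5\rho M$.

Fix the random choices of the algorithm, and let $N$ be its number of queries. We may assume that it queries only sets of size $b-1$ or $b$, and none twice. Call an answer *rare* if it is "true" for a set of size $b$, or "false" for a set of size $b-1$. The number $X$ of rare answers has $EX\le2\rho M$.

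The answers determine $\mathcal P$, so their entropy is at least $\rho M\ln(1/\rho)$. Put $\theta=e\sqrt\rho$, which is at most $1/2$ for large $n$. The weights $\theta^X(1-\theta)^{N-X}$ of the leaves of the decision tree sum to at most 1. Since entropy is at most cross entropy,

$$\rho M\ln\frac1\rho\ \le\ EX\cdot\ln\frac1\theta+EN\cdot\ln\frac1{1-\theta}\ \le\ \rho M\ln\frac1\rho-2\rho M+2\theta\,EN.$$

Thus $EN\ge\rho M/\theta\ge Em/(5e\sqrt\rho)$. This remains true after averaging over the random choices. So on some theory the expected number of queries is at least $m/(5e\sqrt\rho)=\Omega(m\sqrt{n/\log n})$.

For even $n$, add an attribute that never affects truth. It joins every maximal true set. The size of the border is unchanged, and the span is still at most 4. □

## 7 Discussion

We have shown that, for languages of sets, the factor $n$ spent by greedy search on each border set can be lowered to $n^{2/3}$, up to logarithmic factors. For theories of span at most $k$, where $4\le k\le\log^{O(1)}n$, Theorems 5 and 11 determine the optimal factor as $\sqrt n$, again up to logarithms.

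For unrestricted span we have not closed the gap between the exponents $1/2$ and $2/3$. The sweep itself needs only $R$ of order $\sqrt n$. The loss arises in Section 4, where we account for every set within distance $r+2$ of the border.

Two restrictions should be kept in mind. First, the algorithm computes conditional probabilities over all theories and solves a minimax problem, so it is not a practical method. It is open whether the same query bounds can be combined with the running time of the known transversal algorithms.

Second, the completeness theorem of [6] holds for arbitrary finite partial orders, while our bound is for subsets. Some restriction of this kind is necessary. Consider a least sentence together with sentences $a_1,\dots,a_n,b_1,\dots,b_n$, where $a_i\prec b_j$ exactly when $i\ne j$. The theory generated by $b_i$ has the border $\{a_i,b_i\}$. Each query tests at most one value of $i$, so $\Omega(n)$ queries are needed. It would be interesting to know which other pattern languages admit a sublinear factor.
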